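\documentclass[12pt,authoryear]{elsarticle}
\journal{}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cx}{\succeq_{\mathrm{cx}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Balanced random cuts: Threshold graphs, convex order and log-convexity of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
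Split the $N$ vertices of a graph uniformly at random into parts of sizes $m$ and $N-m$, and let $Z_m$ be the edge density between the parts. We show that $Z_m$ decreases in convex order as $m$ increases to $N/2$, for the graph and all its induced subgraphs, if and only if the graph is a threshold graph. The hypergeometric comparison of Ouimet [arXiv:2607.10545] is the case of a clique with isolated vertices. When the parts are instead formed by independent coin tosses, a moment inequality holds for every graph with nonnegative edge weights: for every real $p \geq 1$, the $p$th moment of the cut, normalized to have a fixed mean, is log-convex in the common bias and is smallest for fair coins. For $p \geq 2$, with inverse-probability normalization, it is jointly log-convex when each vertex has its own bias. A weighted example shows that these moment inequalities cannot be strengthened to convex order.
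\end{abstract}

\begin{keyword}
Convex order, Horvitz--Thompson estimator, log-convexity, random cut, threshold graph
\MSC[2020]{Primary: 60E15; Secondary: 05C75, 26D15, 60C05}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $G$ be a graph on $N$ vertices, let $S_m$ be a uniformly random set of $m$ vertices, and let $c(S_m)$ be the number of edges between $S_m$ and its complement. For $1 \leq m \leq N-1$, the cut density
\[
Z_m = \frac{c(S_m)}{m(N-m)}
\]
is an unbiased estimator of the edge density of $G$. A more balanced split inspects more pairs of vertices, so one may expect it to give a less variable estimate. This is not always so: in a regular graph, $Z_1$ is constant. For which graphs, and in what sense, does balance reduce variability?

The question comes from the conjecture of \citet{LamkinTkocz2022} that, for $p > 1$, the $p$th moments of averages of i.i.d.\ nonnegative random variables are log-convex in the sample size. Gamma variables, and Poisson variables with integer $p$, were treated by \citet{JiaoLi2026}. \citet{Ouimet2026} settled the Bernoulli case by showing that $A(t-A)/\{m(2n-m)\}$, where $A$ counts the marked objects in a sample of size $m$ from $2n$ objects of which $t$ are marked, is larger in convex order for $m = n-1$ than for $m = n$. To compute the mean, he counts the pairs of marked objects that the sample separates. In the language above, his lemma states that $Z_{n-1}$ dominates $Z_n$ when $G$ is a clique on $t$ vertices together with $2n-t$ isolated vertices.

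\citet{GoncalvesMadridRamos2026} proved the full conjecture through a convex-order comparison for products of block averages. For two blocks, their theorem says that $Z_m$ decreases in convex order up to $m = N/2$ whenever the edge weights have the product form $a_ia_j$ with $a_i \geq 0$. Their averaging matrix is built from this factorization, and the only unweighted graphs that it covers are again cliques with isolated vertices. We know of no earlier comparison of this kind for general graphs.

We give two answers. The first is that the convex-order comparison holds for a graph and all its induced subgraphs exactly when the graph is a threshold graph. These graphs have many known characterizations; see \citet{MahadevPeled1995}, and \citet{MachareteEtAl2024} for a recent one in terms of Laplacian eigenvectors. Our argument is a short induction on the number of vertices. It also extends the two-block theorem of Gon\c{c}alves, Madrid and Ramos to a larger class of weights, and it shows that Ouimet's comparison holds jointly in $t$.

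The second answer requires no structure at all. If each vertex chooses its side by an independent coin with bias $\theta$, then, for arbitrary nonnegative weights and every real $p \geq 1$, the $p$th moment of the cut divided by $\theta(1-\theta)$ is log-convex in $\theta$. For $p \geq 2$, log-convexity holds jointly in vertex-dependent biases. Convex order fails in this generality, so the proof has to use the power function. We add terms of mean zero to the likelihood ratio so that the contribution of each individual cut becomes log-convex to second order. This reduces the problem to an inequality for two partitions of a probability space.

Section~\ref{sec:definitions} introduces the two models and the published results that we use. Section~\ref{sec:results} contains the two theorems, the lemmas behind them and the counterexample. Everything is proved in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:definitions}

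All random vectors in this paper take finitely many values. For random vectors $U$ and $U'$ in $\R^d$, the notation $U \cx U'$ means that $\EE[\varphi(U)] \geq \EE[\varphi(U')]$ for all convex $\varphi : \R^d \to \R$. This order is preserved by affine maps. By \citet{Strassen1965}, it holds if and only if the vectors can be coupled so that $\EE(U \mid U') = U'$. We write $y_+ = \max\{y,0\}$, and $\binom{p}{2} = p(p-1)/2$ for real $p$.

Let $V$ be a set of $N$ vertices. A \emph{weighting} $w$ assigns a value $w_{ij} = w_{ji} \in \R^d$ to each pair of distinct vertices. A simple graph is identified with its $\{0,1\}$-valued weighting, and a vertex $i$ is \emph{isolated} if $w_{ij} = 0$ for all $j \neq i$. With $S_m$ uniform among the $m$-element subsets of $V$, set
\[
c(S) = \sum_{i \in S}\sum_{j \notin S} w_{ij}, \qquad Z_m = \frac{c(S_m)}{m(N-m)}, \qquad 1 \leq m \leq N-1.
\]
Then $\EE(Z_m)$ is the average of the weights, and $Z_m$ and $Z_{N-m}$ have the same law. We call $w$ \emph{cut-ordered} if
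\begin{equation}\label{eq:cut.ordered}
Z_m \cx Z_{m+1}, \qquad 1 \leq m \leq N/2 - 1.
\end{equation}
The condition is empty for $N \leq 3$. The two-block case of \citet[Theorem~1]{GoncalvesMadridRamos2026} states that the weighting $w_{ij} = a_ia_j$ is cut-ordered whenever all $a_i \geq 0$. We use that result only in Corollary~\ref{cor:extensions}(a).

In the coin-tossing model, we fix $\bt \in (0,1)^V$ and let $S$ contain each vertex $i$ independently with probability $\theta_i$. The variable
\begin{equation}\label{eq:Y}
Y_{\bt} = \sum_{i \in S}\sum_{j \notin S}\frac{w_{ij}}{\theta_i(1-\theta_j)}
\end{equation}
is the estimator of \citet{HorvitzThompson1952} for $\sum_{i \neq j} w_{ij}$, and its mean does not depend on $\bt$. When all $\theta_i$ equal $\theta$, we write it as $Y_\theta = c(S)/\{\theta(1-\theta)\}$.

A \emph{threshold graph} is a graph that can be built from one vertex by repeatedly adding a vertex that is adjacent either to all or to none of the earlier ones. A graph is a threshold graph if and only if it has no induced subgraph isomorphic to $2K_2$ (two disjoint edges), the cycle $C_4$ or the four-vertex path $P_4$; see \citet{ChvatalHammer1977} and \citet[Chapter~1]{MahadevPeled1995}.

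Finally, for $p > 1$ and $y,z \geq 0$, let
\[
B(y,z) = y^p - z^p - pz^{p-1}(y-z) \geq 0.
\]
This function is homogeneous of degree $p$. For $z > 0$, Taylor's formula gives
\begin{equation}\label{eq:Taylor}
B(y,z) = \binom{p}{2}(y-z)^2\int_0^1 2(1-s)\{z + s(y-z)\}^{p-2}\,ds.
\end{equation}

\section{Results}\label{sec:results}

Our first theorem concerns prescribed part sizes.

\begin{theorem}\label{thm:threshold}
Let $G$ be a simple graph on $N$ vertices, and fix $p > 1$. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $G$ is a threshold graph;
\item[\textup{(ii)}] every induced subgraph of $G$, including $G$ itself, is cut-ordered;
\item[\textup{(iii)}] every induced subgraph of $G$ on four vertices satisfies $\EE(Z_1^p) \geq \EE(Z_2^p)$.
\end{enumerate}
If they hold and $G$ is neither complete nor edgeless, then $\EE(Z_m^p) > \EE(Z_{m+1}^p)$ for $1 \leq m \leq N/2 - 1$.
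\end{theorem}

The implication from (i) to (ii) comes from a closure property, in which the weights may be signed or vector-valued.

\begin{lemma}\label{lem:vertex}
Let $w$ be an $\R^d$-valued weighting of $V$, and suppose that there are $v \in V$ and $b \in \R^d$ with $w_{vj} = b$ for all $j \neq v$. If the restriction of $w$ to $V \setminus \{v\}$ is cut-ordered, then so is $w$.
\end{lemma}

\begin{corollary}\label{cor:extensions}
Let $V = \{1,\ldots,N\}$.
\begin{enumerate}
\item[\textup{(a)}] Let $1 \leq k \leq N$, $a_1,\ldots,a_k \geq 0$ and $b_{k+1},\ldots,b_N \in \R$. For $i < j$, put $w_{ij} = a_ia_j$ if $j \leq k$, and $w_{ij} = b_j$ if $j > k$. Then $w$ is cut-ordered.
\item[\textup{(b)}] Let $A_{m,t} = |S_m \cap \{1,\ldots,t\}|$. For $1 \leq m \leq N/2 - 1$,
\[
\left(\frac{A_{m,t}(t - A_{m,t})}{m(N-m)}\right)_{t=1}^N \cx \left(\frac{A_{m+1,t}(t - A_{m+1,t})}{(m+1)(N-m-1)}\right)_{t=1}^N.
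\]
\item[\textup{(c)}] Every cut-ordered weighting satisfies $Y_\theta \cx Y_{\theta'}$ for $0 < \theta < \theta' \leq 1/2$.
\end{enumerate}
\end{corollary}

The case $k = N$ of (a) is the cited result of Gon\c{c}alves, Madrid and Ramos, while $k = 1$ includes all threshold graphs. A single coordinate of (b), with $N = 2n$ and $m = n-1$, is Lemma~3.2 of \citet{Ouimet2026}.

By Theorem~\ref{thm:threshold}, with prescribed sizes even the moment inequality fails for some graphs, for every $p > 1$. Our second theorem shows that under coin tossing it never fails.

\begin{theorem}\label{thm:moments}
Let $w$ be a nonnegative real weighting that is not identically zero, let $p \geq 1$ be real, and set $M_p(\bt) = \EE(Y_{\bt}^p)$. Let $\bt',\bt'' \in (0,1)^V$, and assume that
\[
p \geq 2 \qquad \text{or} \qquad \theta_i' \leq \theta_i'' \ \text{ for all } i \in V.
\]
Then $M_p$ is log-convex on the segment from $\bt'$ to $\bt''$. It is strictly log-convex there if $p > 1$ and $\theta_i' \neq \theta_i''$ for some nonisolated vertex $i$. In particular:
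\begin{enumerate}
\item[\textup{(a)}] for $p > 1$, the function $\theta \mapsto \EE(Y_\theta^p)$ is strictly log-convex on $(0,1)$, strictly decreasing on $(0,1/2]$, and minimal at $1/2$;
\item[\textup{(b)}] for $p \geq 2$, the function $M_p$ is log-convex on $(0,1)^V$ and minimal at $(1/2,\ldots,1/2)$.
\end{enumerate}
\end{theorem}

We do not know whether (b) holds for $1 < p < 2$. For integer $p$, log-convexity follows by expanding the power, since $M_p$ is then a nonnegative combination of products of nonpositive powers of the $\theta_i$ and the $1-\theta_i$. This parallels the treatment of integer moments by \citet{LamkinTkocz2022}. For other $p$, we are led to entrywise powers of a Gram matrix, and such powers need not be positive semidefinite \citep{FitzGeraldHorn1977}. The next lemma provides the positivity that we need.

\begin{lemma}\label{lem:partitions}
Let $V$ be the disjoint union of $V_1$ and $V_2$, and let $(F_k)_{k \in V_1}$ and $(F_k)_{k \in V_2}$ be two partitions of a finite probability space $(\Omega,\QQ)$, with empty cells allowed. Put
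\begin{equation}\label{eq:rq}
r_k = \QQ(F_k), \qquad q_k = 1 - r_k, \qquad q_{kl} = \QQ(F_k^c \cap F_l^c), \qquad k,l \in V.
\end{equation}
Let $x \in \R^V$. Assume either that $p \geq 2$, or that $1 < p < 2$, $x_k \geq 0$ on $V_1$ and $x_k \leq 0$ on $V_2$. Then
\begin{equation}\label{eq:partitions}
\sum_{k \in V} B(q_k,1)x_k^2 + \sum_{k,l \in V} B(q_{kl},q_kq_l)x_kx_l \geq (p-1)\sum_{k :\, r_k = 1} x_k^2.
\end{equation}
\end{lemma}

Our last result marks the limits of both theorems. The power functions in Theorem~\ref{thm:moments} cannot be replaced by arbitrary convex functions, and cut-ordering does not extend from threshold graphs to all monotone weightings.

\begin{proposition}\label{prop:counterexample}
There is a nonnegative weighting of a linearly ordered vertex set, with $w_{ij}$ nonincreasing in each index, such that
\begin{equation}\label{eq:counterexample}
\EE[(Y_{19/40} - 44)_+] < \EE[(Y_{1/2} - 44)_+].
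\end{equation}
This weighting is not cut-ordered.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:vertex}}

Subtracting $b$ from every weight subtracts $b$ from every $Z_m$, so we may take $b = 0$. Fix $1 \leq m \leq N/2 - 1$ and a convex function $\varphi$ on $\R^d$. Let $Z_k'$, $1 \leq k \leq N-2$, denote the cut densities of the restriction to $V \setminus \{v\}$, and put $Z_0' = Z_1'$.

The vertex $v$ contributes nothing to the cut. Given $v \in S_k$, the variable $Z_k$ therefore has the law of $(1 - 1/k)Z_{k-1}'$. Given $v \notin S_k$, it has the law of $\{1 - 1/(N-k)\}Z_k'$. Hence, for $k \in \{m,m+1\}$,
\begin{equation}\label{eq:recursion}
N\EE[\varphi(Z_k)] = k\,\EE\left[\varphi\left(\frac{k-1}{k}Z_{k-1}'\right)\right] + (N-k)\,\EE\left[\varphi\left(\frac{N-k-1}{N-k}Z_k'\right)\right].
\end{equation}
We also have
\begin{equation}\label{eq:sandwich}
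Z_{m-1}' \cx Z_m' \cx Z_{m+1}'.
\end{equation}
The first relation is trivial for $m = 1$, and otherwise it holds by hypothesis because $m \leq (N-1)/2$. The second holds by hypothesis if $N \geq 2m+3$. If $N = 2m+2$, then $m + (m+1) = N-1$, so $Z_m'$ and $Z_{m+1}'$ have the same law.

Define
\[
g(y) = y\,\EE\left[\varphi\left(\frac{y-1}{y}Z_m'\right)\right], \qquad y > 0.
\]
This is the perspective $yf(1/y)$ of the convex function $f(u) = \EE[\varphi((1-u)Z_m')]$, so $g$ is convex. (Perspectives also appear in the proof of necessity in Theorem~1 of \citealp{GoncalvesMadridRamos2026}.) Since $m < m+1 \leq N-m-1 < N-m$, equations \eqref{eq:recursion} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:chain}
N\EE[\varphi(Z_m)] \geq g(m) + g(N-m) \geq g(m+1) + g(N-m-1) \geq N\EE[\varphi(Z_{m+1})].
\end{equation}
This is \eqref{eq:cut.ordered}.

\subsection{Proof of Theorem~\ref{thm:threshold}}

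Induction with Lemma~\ref{lem:vertex}, using $b \in \{0,1\}$, shows that threshold graphs are cut-ordered. Their induced subgraphs are again threshold graphs, so (i) implies (ii). The choice $\varphi(y) = |y|^p$ shows that (ii) implies (iii).

Suppose that (i) fails. Then $G$ contains an induced $2K_2$, $C_4$ or $P_4$. In $2K_2$ and $C_4$, the variable $Z_1$ is constant, whereas $Z_2$ has the same mean and is not constant: its values are $0$ and $1/2$ in the first graph, and $1/2$ and $1$ in the second. Thus $\EE(Z_1^p) < \EE(Z_2^p)$. In $P_4$, the variable $Z_1$ is uniform on $\{1/3,2/3\}$ and $Z_2$ is uniform on $\{1/4,1/2,3/4\}$. By strict convexity,
\[
\left(\frac13\right)^p < \frac23\left(\frac14\right)^p + \frac13\left(\frac12\right)^p, \qquad \left(\frac23\right)^p < \frac23\left(\frac34\right)^p + \frac13\left(\frac12\right)^p,
\]
and the average of these inequalities is again $\EE(Z_1^p) < \EE(Z_2^p)$. Hence (iii) implies (i).

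Now let $G$ be a threshold graph that is neither complete nor edgeless, and let $v$ be the last vertex in its construction. After the subtraction of $b$ in the proof of Lemma~\ref{lem:vertex}, the weights on $V \setminus \{v\}$ all lie in $\{0,1\}$ or all lie in $\{-1,0\}$, and they are not all zero. Thus $\EE(Z_m') \neq 0$. For $\varphi(y) = y^2$, the function $g(y) = (y - 2 + 1/y)\EE[(Z_m')^2]$ is then strictly convex, and the middle inequality in \eqref{eq:chain} is strict. So $Z_m$ and $Z_{m+1}$ have different laws. Under a coupling with $\EE(Z_m \mid Z_{m+1}) = Z_{m+1}$, they differ with positive probability, and Jensen's inequality for $y \mapsto |y|^p$ is strict.

\subsection{Proof of Corollary~\ref{cor:extensions}}

For (a), start from the cut-ordered product weighting on $\{1,\ldots,k\}$, and add the vertices $k+1,\ldots,N$ one at a time using Lemma~\ref{lem:vertex}.

For (b), take $w_{ij} = (\ind_{\{j \leq t\}})_{t=1}^N \in \R^N$ for $i < j$. This depends only on $j$, so the same induction, started from one vertex, shows that $w$ is cut-ordered. The $t$th coordinate of $c(S_m)$ is $A_{m,t}(t - A_{m,t})$.

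For (c), add isolated vertices until there are $n$ vertices in total. By Lemma~\ref{lem:vertex}, the enlarged weighting is cut-ordered, so its cut densities satisfy $n^2Z_{\lfloor \theta n \rfloor} \cx n^2Z_{\lfloor \theta' n \rfloor}$ for large $n$. As $n \to \infty$, the law of $S_{\lfloor \theta n \rfloor} \cap V$ converges to that of independent selection with probability $\theta$, and similarly for $\theta'$. The two sides are therefore uniformly bounded and converge in law to $Y_\theta$ and $Y_{\theta'}$. Convex functions on $\R^d$ are continuous, so the order passes to the limit.

\subsection{Proof of Lemma~\ref{lem:partitions}}

Set
\[
\delta_{kl} = q_{kl} - q_kq_l = \Cov_{\QQ}(\ind_{F_k},\ind_{F_l}), \qquad R_{kl} = B(q_{kl},q_kq_l), \qquad \Delta_k = B(q_k,1) + R_{kk}.
\]
If $r_k \in \{0,1\}$, then $\delta_{kl} = R_{kl} = 0$ for every $l$. Since $B(1,1) = 0$ and $B(0,1) = p-1$, these indices contribute exactly the right-hand side of \eqref{eq:partitions}. It remains to prove that
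\begin{equation}\label{eq:goal}
\mathcal{Q} = \sum_k \Delta_kx_k^2 + \sum_{k \neq l} R_{kl}x_kx_l \geq 0,
\end{equation}
where, for the rest of this proof, all sums are restricted to indices with $0 < r_k < 1$.

When $k$ is fixed, we abbreviate $r = r_k$ and $q = q_k$, and we write $\alpha_l = \QQ(F_l \mid F_k)$ and $\beta_l = \QQ(F_l \mid F_k^c)$. Then
\begin{equation}\label{eq:conditional}
q_l = 1 - r\alpha_l - q\beta_l, \qquad q_{kl} = q(1-\beta_l), \qquad \delta_{kl} = rq(\alpha_l - \beta_l).
\end{equation}
Each partition contributes at most $1$ to the sum of the $\alpha_l$ and at most $1$ to the sum of the $\beta_l$. Moreover, $\alpha_l = 0$ for the other cells of the partition containing $F_k$. Hence
\begin{equation}\label{eq:totals}
\sum_{l \neq k}\alpha_l \leq 1, \qquad \sum_{l \neq k}\beta_l \leq 2.
\end{equation}

First suppose that $p \geq 2$. We use Schur's test with the weights $q_l$. Since $R_{kl} = R_{lk} \geq 0$ and $2|x_kx_l| \leq x_k^2q_l/q_k + x_l^2q_k/q_l$, inequality \eqref{eq:goal} follows if
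\begin{equation}\label{eq:Schur}
\sum_{l \neq k} R_{kl}q_l \leq \Delta_kq_k \qquad \text{for every } k.
\end{equation}
Fix $k$. For $p \geq 2$ and $y,z \leq 1$, the integral in \eqref{eq:Taylor} is at most $1$. By homogeneity and \eqref{eq:conditional},
\[
R_{kl} = q^pB(1-\beta_l,q_l) \leq \binom{p}{2}q^pr^2(\alpha_l - \beta_l)^2.
\]
Also,
\[
(\alpha_l - \beta_l)^2q_l \leq \alpha_l^2 + \beta_l^2(1 - q\beta_l) \leq \alpha_l + \frac{\beta_l}{4q}.
\]
Summing and using \eqref{eq:totals}, we get
\begin{equation}\label{eq:row.upper}
\sum_{l \neq k} R_{kl}q_l \leq \binom{p}{2}q^pr^2\left(1 + \frac{1}{2q}\right).
\end{equation}
On the other hand, $\Delta_k = B(q,1) + q^pB(1,q)$, so \eqref{eq:Taylor} gives
\[
\Delta_k = \binom{p}{2}q^pr^2\int_0^1 2(1-s)\left\{q^{-p}(1-sr)^{p-2} + (q+sr)^{p-2}\right\}ds.
\]
The first term in braces is at least $q^{-2}$, because $1 - sr \geq q$. The product of the two terms is also at least $q^{-2}$, because $(1-sr)(q+sr) = q + s(1-s)r^2 \geq q$. Their sum is thus at least $q^{-2}$ and, by the arithmetic--geometric mean inequality, at least $2/q$. Averaging these two bounds yields
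\[
\Delta_k \geq \binom{p}{2}q^pr^2\left(\frac{1}{q} + \frac{1}{2q^2}\right).
\]
Together with \eqref{eq:row.upper}, this proves \eqref{eq:Schur}.

Next suppose that $1 < p < 2$ and that $x$ satisfies the sign condition. Define
\[
\Gamma_{kl} = (q_kq_l)^{p-2}\delta_{kl}^2, \qquad \kappa = (p-1) - \binom{p}{2} > 0.
\]
The matrix $(\delta_{kl})$ is a covariance matrix, so $\Gamma$ is positive semidefinite by the Schur product theorem. The integral in \eqref{eq:Taylor} is now decreasing in $y$. It equals $2z^{p-2}/p$ at $y = 0$ and $z^{p-2}$ at $y = z$. Consequently,
\begin{equation}\label{eq:R.Gamma}
\begin{aligned}
R_{kl} &\leq \tbinom{p}{2}\Gamma_{kl} && \text{if } \delta_{kl} \geq 0,\\
\tbinom{p}{2}\Gamma_{kl} \leq R_{kl} &\leq (p-1)\Gamma_{kl} && \text{if } \delta_{kl} < 0.
\end{aligned}
\end{equation}
Distinct indices from the same partition have $\delta_{kl} = -r_kr_l < 0$ and $x_kx_l \geq 0$. Indices from different partitions have $x_kx_l \leq 0$. Let $\mathcal{N}$ be the symmetric set of ordered pairs $(k,l)$ from different partitions with $\delta_{kl} < 0$. Then \eqref{eq:R.Gamma} implies
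\begin{equation}\label{eq:off.diagonal}
\sum_{k \neq l} R_{kl}x_kx_l \geq \binom{p}{2}\sum_{k \neq l}\Gamma_{kl}x_kx_l - \kappa\sum_{(k,l) \in \mathcal{N}}\Gamma_{kl}|x_kx_l|.
\end{equation}
To bound the last sum, apply the Cauchy--Schwarz inequality $|\delta_{kl}| \leq (r_kq_kr_lq_l)^{1/2}$ to one of the two factors $|\delta_{kl}|$ in $\Gamma_{kl}$. This gives
\[
\Gamma_{kl}|x_kx_l| \leq \frac{|\delta_{kl}|}{2}\left(r_kq_k^{2p-3}x_k^2 + r_lq_l^{2p-3}x_l^2\right).
\]
For fixed $k$ and $(k,l) \in \mathcal{N}$, equation \eqref{eq:conditional} shows that $|\delta_{kl}| \leq r_kq_k\beta_l$. These $l$ all belong to one partition, so the sum of $|\delta_{kl}|$ over them is at most $r_kq_k$. Therefore,
\begin{equation}\label{eq:negative.pairs}
\sum_{(k,l) \in \mathcal{N}}\Gamma_{kl}|x_kx_l| \leq \sum_k r_k^2q_k^{2p-2}x_k^2 = \sum_k\Gamma_{kk}x_k^2.
\end{equation}
Combining \eqref{eq:off.diagonal} and \eqref{eq:negative.pairs}, we find
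\[
\mathcal{Q} \geq \binom{p}{2}\sum_{k,l}\Gamma_{kl}x_kx_l + \sum_k\{\Delta_k - (p-1)\Gamma_{kk}\}x_k^2.
\]
The first sum is nonnegative because $\Gamma$ is positive semidefinite. The second is nonnegative term by term, since
\begin{align*}
\Delta_k - (p-1)\Gamma_{kk}
&= pr(1 - q^{2p-1}) - (1 - q^p)^2 - (p-1)r^2q^{2p-2}\\
&= (1 - q^{p-1})\left\{B(q,1) + (p-1)rq^{p-1}\right\} \geq 0.
\end{align*}
This proves \eqref{eq:goal} in the second case.

\subsection{Proof of Theorem~\ref{thm:moments}}

The function $M_1$ is constant, so let $p > 1$. Fix a point $\bt$ of the segment and put $\bg = \bt'' - \bt'$. We compute the second derivative of $\log M_p(\bt + \tau\bg)$ at $\tau = 0$. Below, $\EE$ refers to the coins with biases $\bt$, and $Y(S)$ is the value of \eqref{eq:Y} at the set $S$.

For $S \subseteq V$ and small $|\tau|$, define
\[
x_k = \begin{cases} \gamma_k/\theta_k, & k \in S,\\ -\gamma_k/(1-\theta_k), & k \notin S,\end{cases}
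\qquad \ell_k = 1 + \tau x_k > 0,
\]
and
\begin{equation}\label{eq:Psi}
\Psi_S(\tau) = \sum_{D \subseteq V}\ \prod_{k \in D}(-\tau x_k)\prod_{k \notin D}\ell_k\left\{\sum_{i \in S \setminus D}\ \sum_{j \in V \setminus (S \cup D)}\frac{w_{ij}}{\theta_i(1-\theta_j)\ell_i\ell_j}\right\}^p.
\end{equation}
We claim that
\begin{equation}\label{eq:representation}
M_p(\bt + \tau\bg) = \EE[\Psi_S(\tau)].
\end{equation}
Indeed, $\theta_i\ell_i = \theta_i + \tau\gamma_i$ for $i \in S$, and $(1-\theta_j)\ell_j = 1 - \theta_j - \tau\gamma_j$ for $j \notin S$. Thus $\prod_k\ell_k$ is the likelihood ratio of $\bt + \tau\bg$ with respect to $\bt$, and the term $D = \emptyset$ has expectation $M_p(\bt + \tau\bg)$. If $k \in D$, then the term indexed by $D$ depends on the $k$th coin only through the factor $x_k$, and $\EE(x_k) = 0$. By independence, all terms with $D \neq \emptyset$ have expectation zero. This proves \eqref{eq:representation}.

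If $Y(S) = 0$, then $\Psi_S$ vanishes identically, because the weights are nonnegative. Fix $S$ with $Y(S) > 0$. On $\Omega = S \times (V \setminus S)$, define
\[
\QQ(i,j) = \frac{w_{ij}}{\theta_i(1-\theta_j)Y(S)}, \qquad H(\tau) = \sum_{(i,j) \in \Omega}\frac{\QQ(i,j)}{\ell_i\ell_j}, \qquad \QQ_\tau(i,j) = \frac{\QQ(i,j)}{\ell_i\ell_jH(\tau)}.
\]
Both $\QQ$ and $\QQ_\tau$ are probability measures. Let $F_k$ be the set of pairs in $\Omega$ that contain the vertex $k$. The families $(F_k)_{k \in S}$ and $(F_k)_{k \notin S}$ are two partitions of $\Omega$, and we use the notation \eqref{eq:rq} for them. Equation \eqref{eq:Psi} becomes
\begin{equation}\label{eq:factorization}
\Psi_S(\tau) = Y(S)^pH(\tau)^pJ(\tau)\prod_{k \in V}\ell_k,
\end{equation}
where
\[
J(\tau) = \sum_{D \subseteq V}\left(\prod_{k \in D}\frac{-\tau x_k}{1 + \tau x_k}\right)\QQ_\tau\left(\bigcap_{k \in D}F_k^c\right)^p.
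\]
Each probability in $J$ is either identically zero or positive near $\tau = 0$. Hence $J$ is smooth there, and $J(0) = 1$.

We differentiate the logarithms of the factors in \eqref{eq:factorization}. Introduce two random variables on $\Omega$,
\[
X = \sum_kx_k\ind_{F_k}, \qquad X^* = \sum_kx_kq_k^{p-1}\ind_{F_k},
\]
so that $X(i,j) = x_i + x_j$. From
\[
\frac{1}{\ell_i\ell_j} = 1 - \tau(x_i + x_j) + \frac{\tau^2}{2}\left\{(x_i + x_j)^2 + x_i^2 + x_j^2\right\} + O(\tau^3),
\]
we obtain
\begin{equation}\label{eq:H}
(\log H)''(0) = \Var_{\QQ}(X) + \sum_kr_kx_k^2
\end{equation}
and $\QQ_\tau(F_k^c) = q_k + \tau\Cov_{\QQ}(X,\ind_{F_k}) + O(\tau^2)$. Only the sets with $|D| \leq 2$ affect $J$ to second order, and they give
\[
J(\tau) = 1 - \tau\sum_kx_kq_k^p + \tau^2\left\{\sum_kx_k^2q_k^p - p\Cov_{\QQ}(X,X^*) + \frac12\sum_{k \neq l}x_kx_lq_{kl}^p\right\} + O(\tau^3).
\]
Since $q_{kk} = q_k$, it follows that
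\begin{equation}\label{eq:J}
(\log J)''(0) = \sum_kx_k^2q_k^p - 2p\Cov_{\QQ}(X,X^*) + \sum_{k,l}x_kx_l\{q_{kl}^p - (q_kq_l)^p\}.
\end{equation}
By the definition of $B$,
\[
q_{kl}^p - (q_kq_l)^p = p(q_kq_l)^{p-1}\Cov_{\QQ}(\ind_{F_k},\ind_{F_l}) + B(q_{kl},q_kq_l),
\]
so the last sum in \eqref{eq:J} equals $p\Var_{\QQ}(X^*) + \sum_{k,l}B(q_{kl},q_kq_l)x_kx_l$. Finally, the second derivative of $\sum_k\log\ell_k$ at $0$ is $-\sum_kx_k^2$. We add this to \eqref{eq:J} and $p$ times \eqref{eq:H}, and use $B(q_k,1) = q_k^p - 1 + pr_k$. The result is
\begin{equation}\label{eq:key.identity}
(\log\Psi_S)''(0) = p\Var_{\QQ}(X - X^*) + \sum_kB(q_k,1)x_k^2 + \sum_{k,l}B(q_{kl},q_kq_l)x_kx_l.
\end{equation}

If $p < 2$, then all $\gamma_k \geq 0$ by assumption, so $x_k \geq 0$ on $S$ and $x_k \leq 0$ off $S$. Lemma~\ref{lem:partitions} thus applies in both cases, and \eqref{eq:key.identity} gives
\begin{equation}\label{eq:pointwise}
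(\log\Psi_S)''(0) \geq (p-1)\sum_{k :\, r_k = 1}x_k^2 \geq 0.
\end{equation}
Let $\widehat{\EE}$ and $\widehat{\Var}$ refer to the law of $S$ reweighted by $Y(S)^p/M_p(\bt)$. Since $\Psi_S(0) = Y(S)^p$, differentiating \eqref{eq:representation} twice yields
\[
\left.\frac{d^2}{d\tau^2}\log M_p(\bt + \tau\bg)\right|_{\tau = 0} = \widehat{\Var}\left[(\log\Psi_S)'(0)\right] + \widehat{\EE}\left[(\log\Psi_S)''(0)\right] \geq 0.
\]
This proves log-convexity. If $\gamma_i \neq 0$ for a nonisolated vertex $i$, then $S = \{i\}$ has positive reweighted probability and satisfies $r_i = 1$ and $x_i \neq 0$. By \eqref{eq:pointwise}, the second derivative is then strictly positive.

Exchanging $S$ with its complement shows that $M_p$ is unchanged when every $\theta_i$ is replaced by $1 - \theta_i$. Assertions (a) and (b) follow from this symmetry and the log-convexity just proved.

\subsection{Proof of Proposition~\ref{prop:counterexample}}

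Let $V = \{0,1,\ldots,L+4\}$ and, for $i < j$, set
\[
w_{ij} = \ind_{\{i = 0,\ j \leq 4\}} + \frac{3}{L}\ind_{\{i \leq 4\}}.
\]
This weighting is nonincreasing in each index. Write $\theta = (1-\mu)/2$. Let $C$ be the number of cut edges in the star with center $0$ and leaves $1,\ldots,4$, and let $T = |S \cap \{0,\ldots,4\}|$. As $L \to \infty$, the law of large numbers shows that $c(S)$ converges in probability to $C + 3\{T(1-\theta) + (5-T)\theta\}$. Hence $Y_\theta/2$, which is bounded uniformly in $L$, converges in probability to
\[
U_\mu = \frac{2C + 15 + 3\mu(2T-5)}{1 - \mu^2}.
\]

For $0 \leq \mu \leq 1/20$, we have $U_\mu > 22$ exactly when $C = 4$. This event consists of two configurations of the star. One has $T = 4$ and probability $(1-\mu^2)(1-\mu)^3/32$, and the other has $T = 1$ and probability $(1-\mu^2)(1+\mu)^3/32$. Therefore,
\begin{align*}
\EE[(U_\mu - 22)_+]
&= \frac{(1-\mu)^3(1 + 9\mu + 22\mu^2) + (1+\mu)^3(1 - 9\mu + 22\mu^2)}{32}\\
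&= \frac{1 - 2\mu^2 + 57\mu^4}{16}.
\end{align*}
The value at $\mu = 1/20$, which corresponds to $\theta = 19/40$, is strictly smaller than the value at $\mu = 0$. By bounded convergence, \eqref{eq:counterexample} holds for all sufficiently large $L$. For such $L$, the relation $Y_{19/40} \cx Y_{1/2}$ fails, so $w$ is not cut-ordered by Corollary~\ref{cor:extensions}(c).

\end{document}
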